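# Dimension-Free Optimal Error for Private Release of Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest error with which a given family of $k$ linear queries can be answered on $n$ records under $(\epsilon,\delta)$-differential privacy. Up to a factor polylogarithmic in $k$, $n$ and $1/\delta$, it equals a geometric quantity that measures how many queries are shattered by the convex hull of a few records. The result holds for every family of queries and every database size, and it has no dependence on the size or dimension of the data universe. Earlier characterizations need a large database or constant accuracy, or lose a power of the logarithm of the universe size. As applications, we obtain the optimal error of long interactive sessions over a known query family, and the optimal rates for records in $L_p$, group-norm and Schatten-norm balls.

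## 1 Introduction

A curator who holds $n$ sensitive records is often asked to publish many sums over them, such as counts, cut sizes or inner products. Differential privacy [8,7] forces some error in these answers. The amount depends strongly on which records are possible and which queries are asked.

The multiplicative weights mechanism of [13] answers $k$ bounded queries over a universe $U$ with error about $\sqrt n\,\log^{1/4}|U|$, ignoring $\log k$ and the privacy parameters. Subsequently, [12] placed it in the framework of Iterative Database Constructions (IDC). Jain and Thakurta [15] then built an IDC from mirror descent (MD-IDC), and showed that the geometry of the data and of the queries can replace the size of the universe in the error bound. Their results are upper bounds, one for each potential function. They raise the question of which geometric quantity actually determines the error.

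Several partial answers are known. A line of work starting with [14] treats very large databases, where the answer under approximate privacy is the factorization norm $\gamma_2$ [10]. Recently, [21,20] approached this bound in the interactive setting. For small databases, [19] characterized the mean squared error by hereditary discrepancy, up to factors polynomial in $\log k$ and $\log|U|$. For the maximum error, [21] point out that no mechanism was known to approach the discrepancy bound, even offline. The chaining mechanisms of [2] avoid $\log|U|$ and are essentially optimal under concentrated privacy at constant relative error $\alpha$, but in general they lose a factor polynomial in $1/\alpha$.

The dependence on $\log|U|$ is a real obstacle, since $\log|U|$ is the dimension of a record. Discrepancy bounds never exceed about $\sqrt n$, whereas fingerprinting codes show that $n^2$ one-way marginals need error $\Omega(n)$ [4]. Fingerprinting has been combined with reconstruction [4] and adapted to the geometry of particular query families [17]. To our knowledge, no general lower bound of this kind was known to be tight.

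We give such a bound. Say that a finite set $Q$ of records *$t$-shatters* a set $J$ of queries if the answers to $J$ on mixtures of records from $Q$ fill a cube of side $2t$. We prove that the optimal maximum error is, up to a polylogarithmic factor,

$$\Lambda=\sup\left\{t\cdot\min\Big(n,\ \frac{|J|}{\epsilon\sqrt{\ln|Q|}}\Big):\ Q\text{ } t\text{-shatters } J\right\}.\tag{1}$$

**Our Contributions:**

1. **A lower bound for every geometry:** Every mechanism has error $\Omega(\Lambda)$. The proof is a fingerprinting argument in the style of [9,5], applied to exponentially tilted distributions as in [17]. The new step is to choose the tilt by an entropic proximal map, which bounds the Fisher information in every direction with no assumption on the queries.
2. **A matching mechanism:** We split each record into one part that suits the Gaussian mechanism and a few parts that suit multiplicative weights. The construction interleaves the removal of low-dimensional subspaces, as in [19], with chaining, as in [2]. The relative-error mechanism of [11] then certifies which answers are accurate, and this yields a bound on the maximum error.
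3. **Applications:** We characterize the error of long interactive sessions over a known family. We also find the optimal rates for the norms considered in [15], for all $1<p<\infty$. When the family is known in advance, these are polynomially better than the MD-IDC bounds.

Our mechanism is not computationally efficient, and we have not optimized the power of the logarithm.

**Paper Outline:** Section 2 collects the tools we cite. Section 3 states the main theorem, and proves the lower bound (Section 3.1), the decomposition (Section 3.2) and the upper bound (Section 3.3). Section 4 gives the applications.

## 2 Notation and Preliminaries

The letters $c,C$ denote positive absolute constants. For a set $K$, let $N(K,t)$ be the least number of $L_\infty$ balls of radius $t$ that cover it. Its Gaussian width is $\mathsf w(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. Orthogonal projections do not increase the width. We write $P_W$ for the orthogonal projection onto $W$, and $\|\cdot\|_F$ for the Frobenius norm.

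**Definition 1 (Shattering)** *A finite set $Q\subset\mathbb R^k$ $t$-shatters a nonempty set $J\subseteq[k]$, where $t>0$, if the projection of $\operatorname{conv}Q$ to the coordinates in $J$ contains a translate of $[-t,t]^J$.*

By the separation theorem, this is the usual fat-shattering of $J$ by $\operatorname{conv}Q$. Fat-shattering was first related to private query release by [23]. We use the following known results.

**Fact 1 ([1])** *Let $Q\subset[0,1]^k$ and $0<t\le1$. If every set that is $(t/4)$-shattered by $Q$ has size at most $v$, then $\ln N(\operatorname{conv}Q,t)\le C(1+v)\ln^2(2k/t)$.*

**Fact 2 (Sudakov and dual Sudakov inequalities [16])** *If $K$ contains $m$ points at pairwise Euclidean distance at least $u$, then $\mathsf w(K)\ge cu\sqrt{\ln m}$. If a matrix $T$ has $k$ rows, each of Euclidean norm at most $1$, then $\ln N(\{Ta:\|a\|_2\le1\},t)\le C\ln(2k)/t^2$.*

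**Fact 3 ($K$-convexity [22])** *Let $K\subset\mathbb R^D$ be compact, convex and symmetric, with gauge $\|\cdot\|_K$. Let $x:\mathbb R^D\to K$ be measurable and $L=\mathbb E[x(g)g^T]$. Then $(\mathbb E\|Lg\|_K^2)^{1/2}\le C\ln(2D)$.*

**Fact 4 (Matrix Chernoff bound [25])** *Consider a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $R$. If the sum has mean $\mathrm{Id}$, then its least eigenvalue is at least $1/2$, except with probability $me^{-1/(8R)}$.*

**Fact 5 (Relative error [11, Theorem 3.1])** *Let $0<\epsilon\le1$, $\delta,\beta\in(0,1)$ and $\zeta\in(0,1/2)$. Consider $m$ counting queries on $n$ records from a domain of size at most $e^\kappa$, where $\kappa\ge1$. There is an $(\epsilon,\delta)$-differentially private algorithm that, with probability $1-\beta$, estimates every count $x$ to within $\zeta x+A/\zeta$. Here $A=\frac{\sqrt\kappa}{\epsilon}\operatorname{polylog}\frac{mn\kappa}{\epsilon\delta\beta\zeta}$.*

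## 3 Problem Definition and Overview

We are given $k$ bounded real functions on an arbitrary universe. We identify each record with the vector of its $k$ values, so the universe is a bounded set $U\subset\mathbb R^k$. For a dataset $X=(z_1,\dots,z_n)\in U^n$, the vector of true answers is $F(X)=\sum_r z_r$.

**Definition 2 (Differential privacy [8,7])** *A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(X)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(X')\in\mathcal O]+\delta$ for every event $\mathcal O$ and all $X,X'\in U^n$ that differ in one record.*

The error of $\mathcal A$ is $\mathsf{Err}(\mathcal A)=\sup_X\mathbb E\|\mathcal A(X)-F(X)\|_\infty$. Let $\mathsf{Opt}$ be the infimum of the error over all $(\epsilon,\delta)$-differentially private mechanisms. Let $\Lambda$ be given by (1), with $Q$ ranging over finite subsets of $U$.

**Theorem 1 (Optimal error)** *Let $U\subset\mathbb R^k$ be bounded, $|U|\ge2$, $0<\epsilon\le1$ and $0<\delta\le10^{-4}n^{-3}$. Then*

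$$\Lambda/72\ \le\ \mathsf{Opt}\ \le\ C\ln^C(2nk/\delta)\cdot\Lambda.$$

*The upper bound holds for every $\delta\in(0,1/2)$.*

Both $\mathsf{Opt}$ and $\Lambda$ are invariant under translations of $U$ and scale linearly with $U$. Hence we assume that $U\subseteq[0,1]^k$ has $L_\infty$ diameter $1$, and that all outputs lie in $[0,n]^k$. Taking two records and one query gives $\Lambda\ge\frac12\min(n,1/\epsilon)$.

### 3.1 Proximal Map based Lower Bound

We draw the records from a distribution whose mean tracks a random point of the shattered cube. An accurate mechanism must track that point too. Privacy limits how quickly its output can move.

**Theorem 2 (Lower bound)** *Let $\epsilon,\delta$ be as in Theorem 1, and let $Q\subseteq U$ $t$-shatter $J$. Every $(\epsilon,\delta)$-differentially private $\mathcal A$ satisfies*

$$\mathsf{Err}(\mathcal A)\ge\frac t{72}\min\Big(n,\frac{|J|}{\epsilon\sqrt{\ln|Q|}}\Big).$$

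*Proof.* Write $E=\mathsf{Err}(\mathcal A)$, $D=|J|$ and $\kappa=\ln|Q|$. Two neighboring datasets whose answers to one query differ by almost $1$ show that $E\ge\frac{1-\delta}{2(1+e)}\ge\frac18$. So we may assume $t\ge1/n$. We may also assume $E\le tn/12$.

By Carathéodory's theorem, $(D+1)2^D$ records suffice to generate the vertices of the cube. Shrinking $Q$ only strengthens the claim, so assume $\kappa\le2D$. From now on we keep only the coordinates in $J$, and translate so that the cube is $[-t,t]^D$.

*The distributions.* Put $\tau=t^2D/(144\kappa)$ and $\phi(\theta)=\ln\big(|Q|^{-1}\sum_{z\in Q}e^{\langle\theta,z\rangle}\big)$. For $y\in\mathbb R^D$, define $\theta=\theta(y)$ by

$$\nabla\phi(\theta)+\tau\theta=y.$$

By strong convexity, $\theta$ exists, is unique, and is smooth in $y$. Let $p_y(z)\propto e^{\langle\theta,z\rangle}$ on $Q$. This distribution minimizes $\frac12\|\mathbb E_pz-y\|_2^2+\tau\,\mathrm{KL}(p\,\|\,\text{uniform})$. Its mean is $m=y-\tau\theta$, and we denote its covariance by $\Sigma$.

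Convexity of $\phi$, the identity $\phi(0)=0$, and shattering give

$$\langle\theta,m\rangle\ge\phi(\theta)\ge t\|\theta\|_1-\kappa.$$

For $y$ in the cube we have $\langle\theta,y\rangle\le t\|\theta\|_1$, so $\tau\|\theta\|_2^2=\langle\theta,y-m\rangle\le\kappa$. Hence

$$\|m-y\|_2\le\sqrt{\tau\kappa}=t\sqrt D/12.\tag{2}$$

The score $\sigma(z)=\nabla_y\ln p_y(z)=(\Sigma+\tau\mathrm{Id})^{-1}(z-m)$ has mean zero and satisfies

$$\|\sigma(z)\|_2\le\frac{\sqrt D}\tau,\qquad \mathbb E\,\sigma\sigma^T=\Sigma(\Sigma+\tau\mathrm{Id})^{-2}\preceq\frac{\mathrm{Id}}{4\tau}.\tag{3}$$

*Accuracy.* Draw $y$ uniformly from the cube and $X$ from $p_y^n$. Let $\mu(y)=\mathbb E[\mathcal A(X)\mid y]/n$. Then $\|\mu-m\|_\infty\le t/12$, and with (2),

$$\mathbb E\langle y,\mu\rangle\ge Dt^2\Big(\frac13-\frac1{12}-\frac1{12}\Big)=\frac{Dt^2}6.$$

Let $\Omega=\operatorname{diag}(t^2-y_j^2)$. Integrating by parts in each coordinate,

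$$\frac{Dt^2}3\le2\,\mathbb E\langle y,\mu\rangle=\mathbb E\sum_j(t^2-y_j^2)\frac{\partial\mu_j}{\partial y_j}=\frac1n\sum_{r=1}^n\mathbb E\langle\mathcal A(X),\Omega\sigma(z_r)\rangle.\tag{4}$$

*Privacy.* Fix $r$, and obtain $X'$ from $X$ by redrawing $z_r$ from $p_y$. Define $\psi(o)=\langle o-F(X'),\Omega\sigma(z_r)\rangle$. Given $y$, the record $z_r$ is independent of $X'$. So the $r$-th expectation in (4) equals $\mathbb E\psi(\mathcal A(X))$, while $\mathbb E\psi(\mathcal A(X'))=0$. By (3),

$$|\psi|\le\frac{nDt^2}\tau\le288nD,\qquad \mathbb E|\psi(\mathcal A(X'))|\le\frac{t^2\sqrt D\,E}{2\sqrt\tau}=6t\sqrt\kappa\,E.$$

Condition on $(y,X,X')$, apply privacy to the positive and negative parts of $\psi$, and average. This gives

$$\mathbb E\psi(\mathcal A(X))\le(e^\epsilon-1)\,6t\sqrt\kappa\,E+576\,\delta nD\le12\epsilon t\sqrt\kappa\,E+\frac{Dt^2}6.$$

Together with (4), we obtain $E\ge tD/(72\epsilon\sqrt\kappa)$. ∎

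### 3.2 Decomposition of the Records

If $\epsilon n<1$, a constant output has error at most $n\le2\Lambda$. So assume $\nu:=\epsilon n\ge1$, which gives $\epsilon\Lambda\ge1/2$. Set

$$\ell=\lceil C_0\ln(2nk/\delta)\rceil,\qquad\Gamma=\ell^3\epsilon\Lambda,\qquad G=\ell^{13}\Gamma,$$

where $C_0$ is a sufficiently large absolute constant. In particular, $\ell$ exceeds every other constant below. The notation $\tilde O$ hides powers of $\ell$. Our goal is error $\tilde O(G/\epsilon)$.

Let $U_0$ be a maximal subset of $U$ with pairwise $L_\infty$ distances greater than $2\Gamma/\nu$. It is finite. Rounding every record to $U_0$ changes each answer by at most $2\Gamma/\epsilon$. The next lemma is the only place in the construction where the definition of $\Lambda$ is used.

**Lemma 1 (Entropy)** *(a) For nonempty $Q\subseteq U_0$ and $t\ge\Gamma/\nu$, we have $\ln N(\operatorname{conv}Q,t)\le\Gamma\sqrt{\ln|Q|}/t$.*

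*(b) For every $b>0$, the set $U_0$ splits into at most $\exp(16\Gamma^2/b^2)$ parts of $L_\infty$ diameter at most $b$.*

*Proof.* (a) We may assume $t<1$ and $|Q|\ge2$. Since $tn/4>\Lambda$, a set that is $(t/4)$-shattered by $Q$ has size at most $v=4\epsilon\Lambda\sqrt{\ln|Q|}/t$. Here $v\ge1$ and $\ln(2k/t)\le\ell$, so Fact 1 gives the claim.

(b) Let $Q$ be a maximal subset of $U_0$ with pairwise distances greater than $b/2$. Assign each point to a nearest member of $Q$. For $t=\max(b/4,\Gamma/\nu)$, a ball of radius $t$ contains at most one point of $Q$. So (a) gives $\ln|Q|\le\Gamma\sqrt{\ln|Q|}/t$, and hence $\ln|Q|\le16\Gamma^2/b^2$. ∎

Both statements remain true when distances are measured on a subset of the queries.

We also need to convert an entropy bound at one scale into a width bound outside a small subspace. The following lemma is in the spirit of Milman and Pisier [18]; see also [6].

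**Lemma 2 (Width outside a subspace)** *Let $K\subset\mathbb R^D$ be compact, convex and symmetric. Suppose that at most $e^h$ Euclidean balls of radius $R$ cover $K$, where $h\ge1$. Then there is a subspace $W$ with $\dim W\le6h$ and*

$$\mathsf w(P_{W^\perp}K)\le C\ln(2D)\,RD/\sqrt h.$$

*Proof.* Let $B$ be the bound in Fact 3, and let $\lambda=2BR/\sqrt h$. The matrices $L$ in Fact 3 form a compact convex set $\mathcal L$, and $\mathsf w(AK)=\max_{L\in\mathcal L}\operatorname{Tr}(AL)$ for every matrix $A$. Let $(A,L)$ be a saddle point of

$$\min_{0\preceq A\preceq\mathrm{Id}}\ \max_{L\in\mathcal L}\ \big(\operatorname{Tr}(AL)-\lambda\operatorname{Tr}A\big).$$

The value is at most $0$, so $\mathsf w(AK)\le\lambda D$. Let $W$ be spanned by the eigenvectors of $(L+L^T)/2$ with eigenvalue at least $\lambda$. Since $A$ is a best response to $L$, it is the identity on $W^\perp$. Thus $P_{W^\perp}=P_{W^\perp}A$, which proves the width bound.

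The matrix $L$ has at least $m=\dim W$ singular values of size at least $\lambda$. So for every point $x$,

$$\Pr[\|Lg-x\|_2\le2BR]\le e^{h/2}\,\mathbb E\,e^{-\|Lg-x\|_2^2/(2\lambda^2)}\le e^{h/2}2^{-m/2}.$$

By Fact 3, $Lg\in2BK$ with probability at least $3/4$. A union bound over the covering gives $3/4\le e^{3h/2}2^{-m/2}$, so $m\le6h$. ∎

Now fix a nonempty set $I\subseteq[k]$ of queries, and regard records as vectors in $\mathbb R^I$. For the rest of this subsection, $\mathbb R^I$ carries the normalized inner product $\langle u,v\rangle=\operatorname{avg}_{i\in I}u_iv_i$, with norm $\|\cdot\|$.

**Theorem 3 (Decomposition)** *For every distribution $q$ on $U_0$ there are a set $U'\subseteq U_0$ with $q(U')\ge1/2$, weights $\omega_i\ge1$ with $\operatorname{avg}_i\omega_i\le\ell$, and a representation*

$$z=Ta(z)+\sum_ju_j(z)\qquad(z\in U')$$

*with at most $\ell$ maps $u_j$, such that:*

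1. *Row $i$ of the matrix $T$ has Euclidean norm at most $\sqrt{\omega_i}$, and $\|a(z)\|_2\le G\sqrt\ell$.*
2. *For each $j$ there is $K_j\in[1,e^\ell]$ such that $u_j$ takes at most $e^{\ell K_j}$ values, and*

$$\|u_j(z)\|^2\le\frac{4G^2}{\nu\sqrt{K_j}},\qquad|u_j(z)_i|\le4\ell^2G\sqrt{\omega_i/K_j}.$$

*Proof.* For $j\ge0$ put

$$s_j=4^j\ell^2,\qquad\rho_j=\frac G{\sqrt{s_j}},\qquad\kappa_j=\max\big(1,(s_j/\nu)^2\big),\qquad b_j=\frac{\ell^2G}{\sqrt{\kappa_j}}.$$

We construct subspaces $\{0\}=V_0\subseteq V_1\subseteq\cdots$ with $\dim V_{j+1}\le\dim V_j+s_j$. We also construct families $\mathcal P_j$ of disjoint subsets of $U_0$, called cells. Each cell of $\mathcal P_{j+1}$ lies inside a cell of $\mathcal P_j$.

Let $\Pi_j$ be the projection onto $V_j^\perp$. Let $T_j$ be the matrix with columns $e/\sqrt{s_l}$, where $l<j$ and $e$ runs over an orthonormal basis of $V_{l+1}\cap V_l^\perp$. Let $\omega_{j,i}$ be $1$ plus the squared Euclidean norm of row $i$ of $T_j$. Then $\operatorname{avg}_i\omega_{j,i}\le1+j$. We maintain three properties.

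- **(P1)** If $z,z'$ share a cell of $\mathcal P_j$, then $\|\Pi_j(z-z')\|\le\rho_j$ and $|\Pi_j(z-z')_i|\le b_j\sqrt{\omega_{j,i}}$ for all $i$.
- **(P2)** $|\mathcal P_j|\le e^{\ell\kappa_j}$, and $|\mathcal P_j|=1$ if $s_j\le\nu$.
- **(P3)** The cells of $\mathcal P_j$ have total mass at least $1-j/(2\ell)$.

These hold for $\mathcal P_0=\{U_0\}$. Once $s_j\ge|I|$, we set $V_{j+1}=\mathbb R^I$ and $\mathcal P_{j+1}=\mathcal P_j$, and stop. So there are fewer than $\ell$ levels. It remains to describe the step when $s_j<|I|$. Write $s=s_j$, $\rho=\rho_j$, $\kappa=\kappa_{j+1}$ and $b=b_{j+1}$.

*Step 1: the new subspace.* Fix a base point in each cell of $\mathcal P_j$, and let $z^\circ$ be the base point of the cell of $z$. The operator

$$\sum_zq(z)\,\Pi_j(z-z^\circ)\otimes\Pi_j(z-z^\circ)$$

on $V_j^\perp$ has trace at most $\rho^2$. Add its top $s$ eigenvectors to $V_j$ (all of them, if there are fewer) to obtain $V=V_{j+1}$. Every remaining eigenvalue is at most $\rho^2/s$. Write $r(z)=\Pi_{j+1}(z-z^\circ)$ and $\omega_i=\omega_{j+1,i}$.

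*Step 2: control of the coordinates.* We have

$$r(z)=(z-z^\circ)-\sum_{l\le j}(\Pi_l-\Pi_{l+1})(z-z^\circ).$$

By (P1), the $l$-th term of the sum has norm at most $G/\sqrt{s_l}$. So the sum equals $T_{j+1}a$ for some $a$ with $\|a\|_2\le G\sqrt\ell$.

Apply Lemma 1(b) to $z$. Apply the dual Sudakov inequality to $T_{j+1}$, with row $i$ divided by $\sqrt{\omega_i}$. Together these split each cell into at most $\exp(C\ell^2G^2/b^2)\le e^{\kappa/2}$ *blocks*, such that

$$|r(z)_i-r(z')_i|\le b\sqrt{\omega_i}\quad\text{whenever }z,z'\text{ share a block.}\tag{5}$$

*Step 3: the new cells.* The *cluster* of $z$ is the set of $z'$ in its block with $\|r(z)-r(z')\|\le\rho/4$. There are two cases.

- *Case A: $s_{j+1}\le\nu$.* Then $\kappa=1$, and there is one cell and one block. The only new cell is the cluster of the base point.
- *Case B: $s_{j+1}>\nu$.* While the unassigned part of some cluster has mass at least $e^{-\ell\kappa}$, make that part a new cell.

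Properties (P1) and (P2) hold at level $j+1$. To prove (P3), suppose that the points of the old cells left unassigned have mass greater than $1/(2\ell)$. Let $q'$ be $q$ conditioned on these points. Under $q'$, the second moment operator of $r$ has trace at most $\rho^2$ and norm at most $2\ell\rho^2/s$. Steps 4 and 5 derive a contradiction.

*Step 4: sampling records and queries.* Draw $M=\lceil e^{\ell\kappa/4}\rceil$ independent records from $q'$. Call a pair of points *relevant* if it consists of a sample and the base point (Case A), or of two samples in the same block (Case B). With probability at least $9/10$,

$$\|r(z)-r(z')\|>\rho/4\quad\text{for all relevant pairs.}\tag{6}$$

In Case A this always holds. In Case B, a given pair of samples violates it with probability at most $2\ell e^{-\ell\kappa}$, and there are at most $M^2$ pairs.

Let $\tilde\omega_i=\omega_i+\mathbb E_{q'}[r_i^2]/\rho^2$ and $\bar\omega=\operatorname{avg}_i\tilde\omega_i\le2\ell$. Put $D=\ell^7s$. Draw queries $i_1,\dots,i_D$ independently, with probabilities proportional to $\tilde\omega_i$. Define $S:\mathbb R^I\to\mathbb R^D$ by

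$$(Su)_d=u_{i_d}\sqrt{\bar\omega/(D\tilde\omega_{i_d})}.$$

With the standard inner product on $\mathbb R^D$,

$$\|Su\|_2\le\sqrt{2\ell}\,\|u\|_\infty,\qquad\mathbb E\langle Su,Sv\rangle=\langle u,v\rangle,\qquad\operatorname{Var}\langle Su,Sv\rangle\le\frac{2\ell}D\operatorname{avg}_i\frac{u_i^2v_i^2}{\tilde\omega_i}.\tag{7}$$

We record three consequences.

(i) For a relevant pair satisfying (6), let $u=r(z)-r(z')$. By (5), each summand of $\|Su\|_2^2/\|u\|^2$ is at most $32\ell b^2/(D\rho^2)=32/(\ell^2\kappa)$. Apply Fact 4 in dimension one and take a union bound. Given (6), with probability at least $9/10$ all relevant pairs satisfy

$$\|Sr(z)-Sr(z')\|_2\ge\rho/8.$$

(ii) Let $e$ run over an orthonormal basis of $V$. Then $\sum_ee_i^2\le s\omega_i$. Apply Fact 4 with $R=2\ell s/D$. With probability at least $9/10$, we have $\|Sv\|_2^2\ge\|v\|^2/2$ for all $v\in V$, and therefore

$$\|P_{SV}Sr\|_2^2\le2\sum_e\langle Se,Sr\rangle^2.$$

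Since $r\perp V$, (7) bounds the expectation of the right side by $4\ell s\rho^2/D$. By Markov's inequality, with probability at least $8/10$ overall, the sample average of $\|P_{SV}Sr\|_2^2$ is at most $40\rho^2/\ell^6$.

(iii) Let $H$ be the sample average of $(Sr)(Sr)^T$. For independent samples with residuals $r,r'$, (7) and the choice of $\tilde\omega$ give

$$\mathbb E\langle Sr,Sr'\rangle^2\le\mathbb E\langle r,r'\rangle^2+\frac{2\ell}D\operatorname{avg}_i\frac{(\mathbb E_{q'}r_i^2)^2}{\tilde\omega_i}\le\frac{2\ell\rho^4}s+\frac{2\ell\rho^4}D.$$

The terms of $\|H\|_F^2$ that pair a sample with itself contribute at most $(2\ell k\rho^2)^2/M\le\rho^4/s$. So with probability at least $9/10$, we have $\|H\|_F^2\le50\ell\rho^4/s$.

The failure probabilities sum to at most $1/2$. Fix an outcome in which all these events hold.

*Step 5: the contradiction.* Let $Q$ consist of the samples and their base points, so that $\ln|Q|\le\ell\kappa$. Put

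$$K=S(\operatorname{conv}Q-\operatorname{conv}Q),\qquad h=s/\ell^2\ge1,\qquad t=2\Gamma\sqrt{\ell\kappa}/h.$$

Since $\sqrt\kappa\ge s/\nu$, we have $t\ge\Gamma/\nu$. Lemma 1(a) and (7) show that at most $e^h$ Euclidean balls of radius $2t\sqrt{2\ell}$ cover $K$. Take $W$ from Lemma 2, and let $P$ be the projection onto $(W+SV)^\perp$. Then

$$\mathsf w(PK)\le C\ell^2\Gamma\sqrt\kappa\,\frac D{h^{3/2}}=C\ell^{12}\Gamma\sqrt{\kappa/s}=\frac C\ell\,\rho\sqrt\kappa.\tag{8}$$

The space $W+SV$ is the orthogonal sum of $SV$ and a space $W'$ of dimension at most $6h$. Also $\operatorname{Tr}(P_{W'}H)\le\sqrt{6h}\,\|H\|_F$. By (ii) and (iii), the sample average of $\|(\mathrm{Id}-P)Sr\|_2^2$ is therefore at most

$$\rho^2\big(40/\ell^6+\sqrt{300/\ell}\big)\le\rho^2/2048.$$

So at least half of the samples satisfy $\|(\mathrm{Id}-P)Sr\|_2\le\rho/32$. Call these samples good.

Each point $PSr(z)=PS(z-z^\circ)$ lies in $PK$. In Case A, (i) shows that the image of a good sample is at distance at least $\rho/16$ from $0\in PK$.

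In Case B, (P2) gives $|\mathcal P_j|\le e^{\ell\kappa/16}$, so there are at most $e^{\ell\kappa/16+\kappa/2}$ blocks. One of them contains at least $e^\kappa$ good samples. By (i), their images are at pairwise distance at least $\rho/16$.

In both cases, Sudakov's inequality gives $\mathsf w(PK)\ge c\rho\sqrt\kappa$. This contradicts (8) and proves (P3).

*Step 6: the representation.* Let $U'$ be the union of the final cells, and fix an order on it. Let $\pi_j(z)$ be the first point of $U'$ in the cell of $\mathcal P_j$ that contains $z$. The final projection is zero. Telescoping $\Pi_j(z-\pi_j(z))$ therefore gives $z=\pi_0+\sum_j(u_j(z)+v_j(z))$, where

$$u_j(z)=\Pi_j\big(\pi_{j+1}(z)-\pi_j(z)\big),\qquad v_j(z)=(\Pi_j-\Pi_{j+1})\big(z-\pi_{j+1}(z)\big).$$

Let $\omega$ be the final weights. Let $T$ be the final matrix $T_j$ with the constant vector $\pi_0$ appended as a column. Since $\|v_j\|\le G/\sqrt{s_j}$, we can write $\pi_0+\sum_jv_j=Ta$ with $\|a\|_2\le G\sqrt\ell$. This is item 1.

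If $s_{j+1}\le\nu$, then $u_j=0$ and we omit it. Otherwise, item 2 follows from (P1) and (P2) with $K_j=\kappa_{j+1}=(4s_j/\nu)^2$. ∎

There are finitely many possible sets $U'$. By the minimax theorem, there is a distribution $\mathcal D_I$ over decompositions under which every $z\in U_0$ belongs to $U'$ with probability at least $1/2$. This distribution does not depend on the dataset.

### 3.3 Query Release Mechanism

Theorem 3 controls the error only on average over the queries. To control the maximum, the mechanism computes a confidence interval for every answer. It keeps the half with the shortest intervals and starts again on the rest.

**Lemma 3 (Confidence intervals)** *Let $u$ map records to $\mathbb R^I$ and take at most $e^\kappa$ values, where $\kappa\ge1$. Suppose $|u(z)_i|\le B_i$ for known bounds $B_i>0$. There is an $(\epsilon,\delta)$-differentially private algorithm that outputs an interval for each $i$. With probability $1-\beta$, for every $i$ the interval contains $\sum_ru(z_r)_i$ and has length at most*

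$$\operatorname{polylog}\frac{2nk\kappa}{\epsilon\delta\beta}\cdot\left(\sqrt{\frac{\sqrt\kappa}\epsilon\sum_ru(z_r)_i^2}+\frac{\sqrt\kappa}\epsilon B_i\right).$$

*Proof.* For $1\le l\le n$, let $x^\pm_{i,l}$ count the records with $\pm u(z)_i\ge lB_i/n$. The desired sum is within $B_i$ of $\frac{B_i}n\sum_l(x^+_{i,l}-x^-_{i,l})$.

Apply Fact 5 to these counts for every power of two $\zeta\in[\frac1{4n},\frac14]$, dividing $\epsilon,\delta,\beta$ equally among the runs. Let $A\ge1$ be a common value of the parameter in Fact 5. For each count $x$ and each run, the values consistent with the estimate form an interval. On success, it contains $x$ and has length $O(\zeta x+A/\zeta)$. The intersection over all $\zeta$ has length $O(\sqrt{Ax}+A)$.

Now combine these intervals with the coefficients $\pm B_i/n$, and widen the result by $B_i$ on each side. With $Z_i^2=\sum_ru(z_r)_i^2$, Markov's inequality gives $\frac{B_i}n\sqrt{x^\pm_{i,l}}\le Z_i/l$. So the total length is $O(\sqrt A\,Z_i\ln(2n)+AB_i)$. ∎

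**Algorithm 1** Decompose and Certify (DC)

**Require:** Dataset $X\in U^n$, privacy parameters $(\epsilon,\delta)$. Each private call below uses privacy parameters $(\epsilon/\ell^4,\delta/\ell^4)$ and failure probability $1/(2n\ell^4)$.

1. Round each record to $U_0$. Set $I\leftarrow[k]$.
2. **while** $I\ne\emptyset$ **do**
   - Draw $\ell$ independent decompositions from $\mathcal D_I$.
   - Assign each $z\in U_0$ to the first decomposition whose set $U'$ contains it, if there is one. In all other decompositions, set $a(z)$ and every $u_j(z)$ to zero.
   - For each decomposition, release $\sum_ra(z_r)$ by the Gaussian mechanism. From it, form a confidence interval for each coordinate of $T\sum_ra(z_r)$.
   - For each decomposition and each $j$, apply Lemma 3 to $u_j$.
   - For each $i\in I$, add up all its intervals.
   - Answer the $\lceil|I|/2\rceil$ queries with the shortest resulting intervals by the midpoints, clipped to $[0,n]$. Remove these queries from $I$.
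3. **end while**

**Theorem 4 (Privacy)** *Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

*Proof.* There are at most $\ell$ rounds, each with at most $\ell(\ell+1)$ private calls. The map applied to a record in each call depends only on earlier outputs and on randomness independent of the data. The claim follows from adaptive composition. ∎

**Theorem 5 (Utility)** *Algorithm 1 has error $\tilde O(\Lambda)$.*

*Proof.* The probability that some record is left unassigned in some round is at most $\ell n2^{-\ell}$. So with probability at least $1-1/n$, every record is always assigned and every call succeeds. Then each summed interval contains the true answer on the rounded dataset.

We bound the average length of these intervals over $i\in I$. The sum $\sum_ra(z_r)$ has Euclidean sensitivity at most $2G\sqrt\ell$. So the Gaussian interval for query $i$ has length $\tilde O(G\sqrt{\omega_i}/\epsilon)$, whose average is $\tilde O(G/\epsilon)$. By Lemma 3, Theorem 3 and Jensen's inequality, the intervals for $u_j$ have average length

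$$\tilde O\left(\sqrt{\frac{\sqrt{K_j}}\epsilon\cdot\frac{nG^2}{\nu\sqrt{K_j}}}+\frac{\sqrt{K_j}}\epsilon\cdot\frac G{\sqrt{K_j}}\right)=\tilde O(G/\epsilon).$$

Hence the summed intervals have average length $\tilde O(G/\epsilon)$. Each interval used for an answer has at most twice the average length. Rounding adds at most $2\Gamma/\epsilon$ to the error. The failure event adds at most $1\le2\Lambda$ to its expectation. Finally, $G/\epsilon=\ell^{16}\Lambda$. ∎

Theorems 2, 4 and 5 together prove Theorem 1.

**Special Cases:** Three familiar bounds can be read from (1).

- *Fingerprinting.* For one-way marginals, $Q=\{0,1\}^k$ gives $\Lambda=\Omega(\min(n,\sqrt k/\epsilon))$.
- *Reconstruction.* Let $Q$ consist of the columns of a $D\times D$ Hadamard matrix and their negatives. It $D^{-1/2}$-shatters all $D$ rows. Taking $D\approx\nu$ gives $\Lambda=\tilde\Omega(\sqrt{n/\epsilon})$.
- *Multiplicative weights.* Suppose the entries are bounded by $1$, and let $\eta$ be a vector of random signs on $J$. Then

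$$t|J|\le\mathbb E\max_{z\in Q}\sum_{j\in J}\eta_jz_j\le\sqrt{2|J|\ln|Q|}.\tag{9}$$

Bounding the minimum in (1) by the geometric mean gives $\Lambda\le\sqrt{2n/\epsilon}\,\ln^{1/4}|U|$.

## 4 Applications

We apply Theorem 1 first to interactive release and then to the normed spaces of [15]. Throughout, $\epsilon$ and $\delta$ are as in Theorem 1, and $\nu=\epsilon n\ge1$.

### 4.1 Interactive Release over a Known Family

Suppose the curator knows a family of $k$ queries, and an analyst asks some of them.

**Corollary 1** *If the analyst may ask at least $\lceil2\nu^2\rceil$ queries, then the optimal error is $\tilde\Theta(\Lambda)$. This holds whether the queries are submitted together, one at a time, or adaptively.*

*Proof.* For the upper bound, run Algorithm 1 once and answer from its output.

For the lower bound, it suffices to show that (1) is unchanged when restricted to $|J|\le\lceil2\nu^2\rceil$. This is because the proof of Theorem 2 uses only the answers on $J$, or on a single query. Given a larger $J$, pass to a subset of size $\lceil2\nu^2\rceil$. Then shrink $Q$ by Carathéodory's theorem, so that $\ln|Q|\le2|J|$. Now $|J|/(\epsilon\sqrt{\ln|Q|})\ge n$, so the value in (1) is $tn$ and has not decreased. ∎

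In particular, up to polylogarithmic factors, no family is harder than its hardest $O(\epsilon^2n^2)$ queries.

Here the hidden factor depends on the size of the whole family. One cannot in general compete with the offline error of only those queries that are asked, as the prefix queries of [3] show.

### 4.2 Query Release over Norm Balls

Let the records lie in the unit ball of a normed space, and let the queries be $k$ linear functionals of norm at most $1$. Recall that a space has type $p\in(1,2]$ if $\mathbb E\|\sum_i\eta_ix_i\|=O\big((\sum_i\|x_i\|^p)^{1/p}\big)$ for random signs $\eta_i$.

If the norm is $s$-uniformly convex, then the space has some type $p>1$ and its dual has type $s/(s-1)$. MD-IDC then makes $O(\alpha^{-s})$ updates at accuracy $\alpha$, which gives error $\tilde O(\nu^{-2/(s+2)})$ per record. For a known family, this exponent can always be improved.

**Corollary 2** *Suppose the space has type $p$ and its dual has type $s/(s-1)$. Put*

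$$r=\max\Big(s,\frac p{p-1}\Big),\qquad\theta=\max\Big(\frac1s+\frac1r,\ \frac2{s+2-2s/r}\Big)>\frac2{s+2}.$$

*Then $\mathsf{Opt}/n=\tilde O(\nu^{-\theta})$. The constants depend on $p$, $s$ and the type constants, but not on the dimension.*

*Proof.* Let $Q$ be a finite subset of the ball that $t$-shatters functionals $f_1,\dots,f_D$. Put $\kappa=\ln|Q|$, $m=\max(1,D/\kappa)$ and $Z=\sqrt{Dm}\ge D/\sqrt\kappa$. For each $\eta\in\{\pm1\}^D$, choose $x_\eta\in\operatorname{conv}Q$ that maps to the corresponding vertex of the cube.

Suppose $D\ge4\kappa$. By random sampling and the type inequality (Maurey's argument), each $x_\eta$ is within $O(m^{-1/r})$ of an average of $\lfloor D/(4\kappa)\rfloor$ points of $Q$. There are at most $e^{D/4}$ such averages, so one of them, say $y$, serves at least $2^{D/2}$ sign vectors. By the Sauer–Shelah lemma, these vectors realize every sign pattern on some set $J'$ with $|J'|\ge D/10$. If $D<4\kappa$, the same conclusion holds with $y=0$.

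Averaging over the patterns on $J'$, and using the type of the dual,

$$t|J'|=\mathbb E\sum_{j\in J'}\eta_jf_j(x_\eta-y)=O\big(m^{-1/r}|J'|^{1-1/s}\big).$$

Thus $t=O(Z^{-2/s}m^{1/s-1/r})$. We have $m=O(Z)$ because $\kappa\ge\ln2$, and $m=O(t^{-2})$ by (9) and $t\le1$. Substituting each of these bounds gives $t=O(Z^{-\theta})$. Since $\theta\le1$, it follows that $t\min(1,Z/\nu)=O(\nu^{-\theta})$. Hence $\Lambda/n=O(\nu^{-\theta})$, and Theorem 1 applies. ∎

For $1<p<\infty$, the $L_p$ norm, the $(2,p)$-group norm and the Schatten $p$-norm all have type $\min(p,2)$ [16,24]. Their duals are norms of the same kind with exponent $p/(p-1)$. Corollary 2 gives the following errors per record, for worst-case families of $k$ queries.

| Range of $p$ | MD-IDC bound | Optimal error |
|---|---|---|
| $1<p\le2$ | $\tilde O(\nu^{-1/2})$ | $\tilde\Theta(\nu^{-(3/2-1/p)})$ |
| $2\le p<\infty$ | $\tilde O(\nu^{-2/(p+2)})$ | $\tilde\Theta(\nu^{-2/p})$ |

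The lower bounds follow from Theorem 2. They apply whenever $k\ge D$ and the space contains the $D$-dimensional $L_p$ space (for example as diagonal matrices), with $D$ as follows.

- For $p\le2$, let $D\in[\nu,2\nu)$ be a power of two. Take $Q=\{\pm e_i\}_{i\le D}$, and use the rows of a Hadamard matrix multiplied by $D^{1/p-1}$ as queries. Then $t=D^{1/p-3/2}$.
- For $p\ge2$, let $D=\lceil\nu^2\rceil$. Take $Q=D^{-1/p}\{\pm1\}^D$, and use the coordinate functionals as queries. Then $t=D^{-1/p}$.

MD-IDC also answers adaptive queries from the entire dual ball, without a finite family fixed in advance. Our results do not determine the optimal error in that setting.
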